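# The Shortest Period of Near-Optimal Topology-Transparent Sequences for Dense MANETs with Short Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a topology-transparent mobile ad hoc network (MANET), $N$ transmitter-receiver pairs share a collision channel and know only that no disk of the communication radius holds more than $D+1$ transmitters. Deng, Liu, Zhang and Wong compared ALOHA with periodic sequence schemes in such networks under a hard deadline of $T$ slots. We determine how long the period must be for the average timely throughput to be nearly optimal in every static planar topology. Assume that all links have the same success probability $p$, that $T\le D+1$ and $N\ge D^2$, and that $D$ is large. For $\sqrt{\ln N/D}\le\epsilon\le1/2$, the shortest period that guarantees a fraction $1-\epsilon$ of the throughput of an asymptotically optimal random policy is $\Theta(D\ln N/\epsilon^2)$. The lower bound applies to every choice of sequences. Consequently, when $p(T-1)\ge7\sqrt{(D+1)\ln N}$, matching ALOHA takes period $\Theta(D^3\ln N/(pT)^2)$. We also consider the Galois field (GF) sequence scheme with $q=kD+1$ and all $q^{k+1}$ polynomials in use. For $T\le q^2$, its known throughput guarantee cannot be improved by more than a factor $k+2$.

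## I. Introduction

A schedule is *topology-transparent* if it is fixed without knowing which nodes will interfere with one another. Such schedules suit vehicular and aerial networks, where neighborhoods are costly to learn. They can be probabilistic, like slotted ALOHA, or deterministic. The deterministic ones include time division multiple access (TDMA), the GF sequence scheme of Chlamtac and Faragó [2], and related algebraic and combinatorial designs [3], [4].

Deng, Liu, Zhang and Wong [1] studied these schemes for packets with hard deadlines. Their objective is the timely throughput averaged over all pairs, and their interference model is a disk model in the plane. They analyze sequences by guaranteeing each pair one collision-free slot per period, which makes short periods attractive. In their simulations the GF scheme is far better than this guarantee, and ALOHA sometimes wins. Two questions follow. How good can an arbitrary scheme of period $L$ be? And can the guarantee for the GF scheme be raised toward its simulated performance?

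The closest earlier results concern whether a user is isolated at least once. Cover-free families [5] isolate every user. Selective families [6] and selectors [7], [8] isolate one or many members of every small set. For our problem, the bound of [6] gives $L=\Omega(D\ln N)$, but it does not grow as the desired accuracy improves. Kuhn [9] studies short, nearly optimal schedules in a different model, where nodes learn the identifiers of their neighbors.

Bounds of the form $\log N/\epsilon^2$ are familiar from the work of Radhakrishnan and Ta-Shma on extractors [10]. There, the adversary may test against any subset of coordinates. Here, the set of blocked slots must be a union of at most $D$ sequences of the scheme itself, and the blocking pairs also count in the average.

To our knowledge, the tradeoff between period and worst-case average throughput has not been determined before. With $K=D+1$, our contributions are as follows.

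- For large $D$, $N\ge D^2$ and $K\ln N\le L\le K^2/20000$, every scheme of period $L$ loses a fraction $\Omega(\sqrt{D\ln N/L})$ of a benchmark throughput in some topology (Theorem 1). For $T\le K$, this benchmark is attained by a random policy and is asymptotically optimal.
- For $T\le K$ and $L$ a multiple of $T$, some scheme loses only a fraction $O(\sqrt{D\ln N/L})$ in all planar topologies (Theorem 2).
- For $q=kD+1$, $N=q^{k+1}$ and $T\le q^2$, the guarantee of [1] for the GF scheme is tight within a factor $k+2$ (Theorem 3).
- Under the assumptions in the abstract, we obtain the order of the shortest nearly optimal period, and of the shortest period that matches ALOHA (Theorem 4 and Corollary 1).

Sec. II describes the model. Sec. III treats probabilistic schemes and Sec. IV treats sequence schemes. Sec. V compares them, and Sec. VI concludes. Proofs are in the Appendix.

## II. System Model

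We use the model of [1], with static topologies and a common channel quality.

**Network Topology.** There are $N$ pairs in the plane. A receiver hears all transmitters within distance $\Delta$. A topology must satisfy two conditions:

1. Each receiver hears its own transmitter.
2. Every closed disk of radius $\Delta$ contains at most $K=D+1$ transmitters, where $D\ge1$.

The other transmitters that receiver $i$ hears are the *interferers* of pair $i$. A transmission is *collision-free* if no interferer transmits in the same slot. It then succeeds with probability $p\in(0,1]$, independently of everything else. All other transmissions fail.

A *clique* is a set of at most $K$ pairs placed at one location, far from all other pairs. We let nodes coincide for convenience; a small perturbation would separate them in all our examples.

**Delay-Constrained Traffic Pattern.** Time is divided into frames of $T$ slots. Each transmitter gets one packet per frame, which expires when the frame ends. The *timely throughput* $R_i$ is the long-run expected fraction of the packets of pair $i$ that are delivered. We use the lower limit if the limit does not exist.

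**Distributed Scheduling.** A policy has no feedback and no knowledge of the topology. Its *guaranteed throughput* is
$$R=\min_{\text{topologies}}\ \frac1N\sum_{i=1}^N R_i .$$

A sequence scheme of period $L$ assigns each pair a set $S_i\subseteq\{1,\dots,L\}$ of slots, repeated periodically. Let $f_i$ be the number of collision-free transmissions of pair $i$ per period. The first $LT$ slots contain $L$ frames and $Tf_i$ such transmissions. Hence
$$R_i\le pTf_i/L. \tag{1}$$
Equality holds if pair $i$ transmits at most once per frame.

## III. Probabilistic Schemes

Define
$$a=\max_{0\le y\le1}y(1-y)^D=\frac1K\Big(1-\frac1K\Big)^D,\qquad R^\star=pTa .$$
Note that $1/(eK)\le a\le1/(2K)$. The guarantee for ALOHA in [1] is
$$R^{\mathsf{ALOHA}}=1-(1-pa)^T .$$

For $T\le K$, consider the following framed version of ALOHA. In each frame, each transmitter independently stays silent with probability $1-T/K$, and otherwise uses one uniformly random slot. We call this the *one-shot policy*. The next two elementary facts justify $R^\star$ as a benchmark.

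**Lemma 1.** *Split $n\ge2K$ pairs uniformly at random into cliques of size $K$ and at most one smaller clique. For any fixed set of transmitting pairs, the expected number of collision-free transmissions is at most $na+2$.*

**Proposition 1.** *For $T\le K$, the one-shot policy has $R\ge R^\star$. For $N\ge2K$, every policy has $R\le R^\star(1+2eK/N)$.*

*Proof:* See Appendix A for both statements. ∎

## IV. Deterministic Sequence Schemes

### A. A Bound for All Sequence Schemes

Our main result shows that a short period costs throughput, however the sequences are designed.

**Theorem 1.** *There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$, $N\ge D^2$ and $K\ln N\le L\le K^2/20000$. For all $T$ and $p$, every sequence scheme of period $L$ satisfies*
$$R\le R^\star\Big(1-10^{-6}\sqrt{K\ln N/L}\Big).$$
*The topology that witnesses this can be placed on a line.*

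*Proof:* See Appendix B. ∎

The proof draws about $K/2$ interferers at random. While doing so, it shifts a probability distribution on the pairs toward those that the interferers hit. The distribution evolves as a martingale, in the manner of the localization schemes of Chen and Eldan [11]. It stays spread out, so many distinct victims can be drawn from it. A third cluster of pairs keeps the interferers themselves from doing better than the benchmark.

### B. Sequences That Attain the Bound

**Theorem 2.** *Let $N\ge11$ and $T\le K$, and let $L$ be a multiple of $T$. There is a sequence scheme of period $L$ with*
$$R\ge R^\star\Big(1-142\sqrt{K\ln N/L}\Big).$$

*Proof:* See Appendix C. ∎

The scheme records $L$ slots of the one-shot policy and repeats them. The proof is a union bound, which succeeds because the plane admits only $N^{O(N)}$ interference patterns. The guarantee holds period by period, so the topology may also change between periods.

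### C. The GF Sequence Scheme

The GF scheme [2] gives each pair a distinct polynomial of degree at most $k$ over $\mathbb F_q$, where $q\ge kD+1$. The period consists of $q$ sub-periods of $q$ slots each. The pair with polynomial $F$ uses slot $F(x)$ in sub-period $x$. For $T\le q^2$, it is shown in [1] that $R\ge pT/q^2$.

This guarantee counts one collision-free slot per period. Against randomly chosen interferers, a pair has at least $q-D$ such slots on average. One might hope that averaging over all pairs recovers much of the difference. It does not.

**Theorem 3.** *Let $q=kD+1$ be a prime power and let $N=q^{k+1}$. The GF scheme satisfies*
$$R\le(k+2)\,\frac{pT}{q^2}\le\frac{3e}{q}\,R^\star .$$

*Proof:* See Appendix D. ∎

For these $N$ and $D$, the design rule in [1] selects exactly this $q$. Indeed, a smaller field would need a larger degree $k'$ to supply $N$ polynomials, and would then have fewer than $k'D+1$ elements. The example pulls back the tangent lines of a parabola, a classical configuration in finite geometry, along the map $x\mapsto x^k$.

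## V. Theoretical Comparison

### A. Comparison with the Benchmark

Let $L^\star(\epsilon)$ be the smallest period of a sequence scheme with $R\ge(1-\epsilon)R^\star$.

**Theorem 4.** *Let $D$ be larger than an absolute constant, and let $N\ge D^2$, $T\le K$ and $\sqrt{\ln N/D}\le\epsilon\le1/2$. Then, with absolute implied constants,*
$$L^\star(\epsilon)=\Theta\big(D\ln N/\epsilon^2\big).$$

*Proof:* See Appendix E. ∎

Thus halving the loss requires a period about four times as long, in order of magnitude.

### B. Comparison with ALOHA

**Corollary 1.** *Let $D$, $N$ and $T$ be as in Theorem 4, and suppose that $p(T-1)\ge7\sqrt{K\ln N}$. The smallest period of a sequence scheme with $R\ge R^{\mathsf{ALOHA}}$ is*
$$\Theta\big(D^3\ln N/(pT)^2\big).$$

*Proof:* See Appendix E. ∎

ALOHA is therefore harder to match on poor channels. The simulations in [1] show a similar trend for the GF scheme at small densities.

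### C. Comparison with Arbitrary Interference Graphs

Theorem 2 relies on the geometry. Suppose instead that each pair could be given any $D$ interferers. The sequences that cannot be completely blocked then form a $D$-cover-free family. For $L\le\binom{D+1}2$, Füredi's bound [5] says that such a family has at most $D+L$ members. All other pairs could be blocked simultaneously. In the plane, a period of order $D\ln N$ already guarantees $R^\star/2$ when $T\le K$.

## VI. Conclusion

For dense networks with $T\le D+1$, we have found the order of the loss caused by a finite period, for periods between $K\ln N$ and a constant multiple of $K^2$. Table I summarizes the results, each under the assumptions stated above.

**Table I. Guaranteed throughput.**

| Scheme | Period | $R/R^\star$ |
|---|---|---|
| One-shot policy | none (random) | between $1$ and $1+2eK/N$ |
| Best sequence scheme | $L$, a multiple of $T$ | $1-\Theta(\sqrt{D\ln N/L})$ |
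| GF scheme, $q=kD+1$, $N=q^{k+1}$ | $q^2$ | at most $3e/q$ |

We have not optimized the constants. In particular, $D_0$ is very large, so Theorems 1 and 4 are asymptotic statements. The sequences in Theorem 2 are not explicit. The tradeoff remains open for deadlines beyond $D+1$ and for periods much longer than $D^2$.

## References

[1] L. Deng, F. Liu, Y. Zhang and W. S. Wong, "Delay-constrained topology-transparent distributed scheduling for MANETs," arXiv:2006.07668, 2020.

[2] I. Chlamtac and A. Faragó, "Making transmission schedules immune to topology changes in multi-hop packet radio networks," *IEEE/ACM Trans. Netw.*, 1994.

[3] J.-H. Ju and V. O. K. Li, "An optimal topology-transparent scheduling method in multihop packet radio networks," *IEEE/ACM Trans. Netw.*, 1998.

[4] V. R. Syrotiuk, C. J. Colbourn and A. C. H. Ling, "Topology-transparent scheduling for MANETs using orthogonal arrays," *Proc. DIALM-POMC*, 2003.

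[5] Z. Füredi, "On $r$-cover-free families," *J. Combin. Theory Ser. A*, 1996.

[6] A. E. F. Clementi, A. Monti and R. Silvestri, "Distributed broadcast in radio networks of unknown topology," *Theoret. Comput. Sci.*, 2003.

[7] A. De Bonis, L. Gąsieniec and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, 2005.

[8] B. S. Chlebus and D. R. Kowalski, "Almost optimal explicit selectors," *Proc. FCT*, 2005.

[9] F. Kuhn, "Local multicoloring algorithms: Computing a nearly-optimal TDMA schedule in constant time," arXiv:0902.1868, 2009.

[10] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, 2000.

[11] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," *Proc. FOCS*, 2022.

[12] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

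[13] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, 1993.

[14] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, 1998.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

Suppose that $m\ge1$ of the $n$ pairs transmit. A given position in a full clique has a collision-free transmission with probability
$$\frac mn\prod_{j=1}^D\Big(1-\frac{m-1}{n-j}\Big)\le\frac mn\Big(\frac{n-m}{n-1}\Big)^D\le a\,e^{D/(n-1)}.$$
Since $n\ge2K$, we have $n(e^{D/(n-1)}-1)\le2D$, and $2Da\le1$. So the full cliques contribute at most $na+1$. The smaller clique contributes at most $1$. This proves Lemma 1.

Under the one-shot policy, a pair has a collision-free transmission in a given slot with probability at least $a$. Within a frame these events are disjoint, so $R_i\ge pTa$.

For an arbitrary policy, apply Lemma 1 in every slot with $n=N$, using one random partition throughout. The expected number of deliveries per frame is at most $pT(Na+2)$. Hence $R\le pT(a+2/N)\le R^\star(1+2eK/N)$. ∎

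### B. Proof of Theorem 1

Put
$$w=L/K,\qquad \sigma=\sqrt{\ln N/w},\qquad \beta=N^{-4/5}.$$
Asymptotic notation refers to $D\to\infty$ and is uniform in the other parameters. The hypotheses give $K^{-1/2}\le\sigma\le1$ and $K\beta=O(D^{-3/5})=o(\sigma)$.

A *group* is a set $\Gamma$ of pairs together with a valid placement of them on a line. Its *excess* is $\sum_{i\in\Gamma}(f_i-aL)$. Excesses add when groups are placed far apart.

**Lemma 2.** *Every set $\mathcal P$ of at least $N/2$ pairs contains a group of at most $2K$ pairs with excess at most $-\sigma L/(2\cdot10^5)$.*

We first deduce the theorem. Remove groups given by Lemma 2 until fewer than $N/2$ pairs remain. This produces at least $N/(4K)$ groups. At least $2K$ pairs remain, and by Lemma 1 they can be split into cliques of total excess at most $2L$. Since $2L=2Kw=o(\sigma wN)$, the total excess is at most
$$-\frac{\sigma wN}{8\cdot10^5}+2L\le-10^{-6}\sigma wN .$$
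As $w\ge aL$, the average of the $f_i$ is at most $aL(1-10^{-6}\sigma)$. Now (1) gives Theorem 1.

It remains to prove Lemma 2. For a probability distribution $\nu$ on $\mathcal P$, write
$$\pi_t^\nu=\nu(\{i:t\in S_i\})$$
for the load of slot $t$.

#### 1) Sampling distinct pairs

Suppose that all atoms of $\nu$ are at most $\beta'$. Make $m$ independent draws from $\nu$, and let $\Gamma$ be the set of distinct pairs drawn. Then
$$\mathbb E|\Gamma|\ge m(1-m\beta'), \tag{2}$$
$$\Pr(\text{exactly one member of }\Gamma\text{ uses }t)\le m\pi_t^\nu(1+\beta'-\pi_t^\nu)^{m-1}. \tag{3}$$
For (2), each draw repeats an earlier one with probability at most $m\beta'$. For (3), some draw must be a pair $i$ that uses $t$, and each other draw must either equal $i$ or avoid $t$.

#### 2) Regular slots

Call $\nu$ *diffuse* if its atoms are at most $\beta$. Call slot $t$ *regular* for $\nu$ if $1/(2K)\le\pi_t^\nu\le2/K$.

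Form a clique from $K$ draws of a diffuse $\nu$, and put $x_t=K\pi_t^\nu/(1+\beta)$. For $0\le x\le K$,
$$\frac xK\Big(1-\frac xK\Big)^D=a\,x\Big(1-\frac{x-1}D\Big)^D\le a\,xe^{1-x}.$$
Hence (3) gives
$$\mathbb E\sum_{i\in\Gamma}f_i\le(1+\beta)^KKa\sum_tx_te^{1-x_t}\le(1+\beta)^KKaL. \tag{4}$$

An irregular slot has $x_t<1/2$ or $x_t>1.9$, and therefore $x_te^{1-x_t}\le0.83$. If more than $L/100$ slots are irregular, then (2) and (4) bound the expected excess by
$$(-0.0017+o(1))KaL\le-L/3000,$$
and the lemma follows. We may therefore assume:

> (∗) Every diffuse distribution on $\mathcal P$ has at most $L/100$ irregular slots.

Let $Q$ be the set of regular slots for the uniform distribution on $\mathcal P$, which is diffuse. The average of $|S_i\cap Q|$ over $\mathcal P$ is at most $2w$. So at least $N/4$ pairs in $\mathcal P$ satisfy
$$|S_i\cap Q|\le4w. \tag{5}$$
Let $\mu$ be uniform on these pairs, and write $\pi_t=\pi_t^\mu$. The atoms of $\mu$ are at most $4/N\le\beta/2$.

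#### 3) Reweighting the pairs

Set
$$b=\lfloor K/2\rfloor,\qquad J=\lfloor b/2\rfloor,\qquad\theta=\sigma/30,\qquad s=8w/K\le1/2500 .$$
Draw $B_1,\dots,B_b$ independently from $\mu$. Let $U_j$ be the set of slots used by none of $B_1,\dots,B_j$.

We define distributions $\nu_0=\mu,\nu_1,\dots,\nu_b$ on the support of $\mu$. Call step $j$ *active* if $j\le J$ and all atoms of $\nu_{j-1}$ are at most $\beta/2$. At an active step, let $W_j$ consist of the slots in $Q\cap U_{j-1}$ that are regular for both $\mu$ and $\nu_{j-1}$. At any other step, let $W_j=\emptyset$.

Given the past, let $i\sim\nu_{j-1}$ and $i'\sim\mu$ be independent, and define
$$h(i,i')=\mathbf 1\{S_i\cap S_{i'}\cap W_j\ne\emptyset\},\qquad g=h-\mathbb E_ih-\mathbb E_{i'}h+\mathbb E_{i,i'}h .$$
By (5) and regularity, both $\mathbb E_ih$ and $\mathbb E_{i'}h$ are always at most $4w\cdot2/K=s$. Consequently,
$$\mathbb E_ig=\mathbb E_{i'}g=0,\qquad h-2s\le g\le1+s. \tag{6}$$
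For fixed $i$, the function $g(i,\cdot)$ is the centered version of $h(i,\cdot)-\mathbb E_ih$. Therefore
$$\mathbb E_{i'}g(i,i')^2\le s+s^2\le2s. \tag{7}$$

Now update
$$\nu_j(i)=\nu_{j-1}(i)\big(1+\theta g(i,B_j)\big).$$
By (6), $\nu_j$ is a probability distribution and each $\nu_j(i)$ is a martingale. In particular,
$$\mathbb E\,\pi_t^{\nu_j}=\pi_t. \tag{8}$$
An active step multiplies each atom by at most $2$, and an inactive step changes nothing. So every $\nu_j$ is diffuse.

We next show that the first $J$ steps are all active with probability $1-o(1)$. Since $|10\theta g|\le1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (6) and (7), gives
$$\mathbb E_{i'}(1+\theta g)^{10}\le\mathbb E_{i'}e^{10\theta g}\le1+200\theta^2s .$$
Using $J\le K/4$, we obtain
$$\mathbb E\sum_i\nu_J(i)^{10}\le(4/N)^9e^{400\theta^2w}\le(4/N)^9\sqrt N .$$
If some step $j\le J$ is inactive, then $\nu_J$ has an atom above $\beta/2$. By Markov's inequality, this has probability at most
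$$(2/\beta)^{10}(4/N)^9\sqrt N=2^{28}N^{-1/2}=o(1). \tag{9}$$

#### 4) The reweighted pairs are blocked more often

Define
$$\Phi_j=\sum_{t\in U_j}\pi_t^{\nu_j}(1-\pi_t)^{b-j}.$$
Fix $j$ and condition on $B_1,\dots,B_{j-1}$. Put
$$\phi(i)=\sum_{t\in S_i\cap U_{j-1}}(1-\pi_t)^{b-j},\qquad Z(i,i')=\sum_{t\in S_i\cap S_{i'}\cap U_{j-1}}(1-\pi_t)^{b-j}.$$
Then
$$\Phi_j=\mathbb E_i\big[(1+\theta g(i,B_j))(\phi(i)-Z(i,B_j))\big].$$
We have $\mathbb E_{i,i'}[\phi-Z]=\Phi_{j-1}$, and (6) gives $\mathbb E_{i,i'}[g\phi]=0$. Hence
$$\mathbb E[\Phi_j\mid B_1,\dots,B_{j-1}]=\Phi_{j-1}-\theta\,\mathbb E_{i,i'}[gZ]. \tag{10}$$
For $j>J$ the last term is zero. For $j\le J$ we use $gZ\ge hZ-2sZ$ and estimate the two parts.

First, $hZ$ is at least the part of $Z$ that comes from slots in $W_j$. For large $K$ we have $(1-2/K)^{K/2}\ge1/3$, so
$$\mathbb E_{i,i'}[hZ]\ge\sum_{t\in W_j}\pi_t^{\nu_{j-1}}\pi_t(1-\pi_t)^{b-j}\ge\frac{|W_j|}{12K^2}.$$
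A slot that is regular for $\mu$ lies in $U_{j-1}$ with probability at least $(1-2/K)^{K/4}\ge3^{-1/2}$. Applying (∗) to $\mu$, to $\nu_{j-1}$ and to the uniform distribution on $\mathcal P$, and using (9), we get
$$\mathbb E|W_j|\ge\big(0.99\cdot3^{-1/2}-0.02-o(1)\big)L\ge L/2 .$$
After averaging over the past, this gives $\mathbb E[hZ]\ge L/(24K^2)$.

Second, $b-j\ge K/5$. Dropping the restriction to $U_{j-1}$ and using (8), we get
$$\mathbb E Z\le\sum_t\pi_t^2(1-\pi_t)^{b-j}\le\frac{4L}{e^2(b-j)^2}\le\frac{14L}{K^2}.$$

Since $28s\le1/48$, it follows that $\mathbb E[gZ]\ge L/(48K^2)$. Sum (10) over $j$, use $J\ge K/5$, and write $\nu=\nu_b$. This yields
$$\mathbb E\sum_{t\in U_b}\pi_t^\nu\le\sum_t\pi_t(1-\pi_t)^b-\frac{\sigma w}{7200}. \tag{11}$$

#### 5) Placing three clusters

Let $m=K-b$, and form three disjoint sets of pairs:

- $B$ is the set $\{B_1,\dots,B_b\}$.
- $C$ consists of the new pairs obtained in $m$ further independent draws from $\mu$.
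- $A$ consists of the pairs obtained in $m$ independent draws from $\nu'$, where $\nu'$ is $\nu$ conditioned to avoid $B\cup C$.

Since $\nu(B\cup C)\le K\beta$, we have $\nu'\le\nu/(1-K\beta)$. In particular, the atoms of $\nu'$ are at most $2\beta$.

Put the transmitters of $A$, $B$ and $C$ at the points $-1.5\Delta$, $0$ and $1.5\Delta$ of a line. Put the receivers of $A$ at $-0.75\Delta$, and those of $B\cup C$ at $0.75\Delta$. No disk of radius $\Delta$ contains transmitters of both $A$ and $C$, so this placement is valid.

The receivers of $B\cup C$ hear exactly $B\cup C$. So (4) applies to this set:
$$\mathbb E\sum_{i\in B\cup C}f_i\le(1+O(K\beta))KaL. \tag{12}$$

The receivers of $A$ hear exactly $A\cup B$. To bound their contribution, let $\delta=1/K$ and $\psi(y)=y(1-y)^{m-1}$. The tangent to $\psi$ at $\delta$ is
$$\tau(y)=\delta(1-\delta)^{m-2}\big(by+(m-1)\delta\big).$$
It has three properties.

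- We have $\psi\le\tau$ on $[0,1]$. Indeed, $\psi$ is concave on $[0,1/m]$, which contains $\delta$. Beyond $1/m$, $\psi$ decreases while $\tau$ increases.
- We have $(1-y)^b\tau(y)\le a$ on $[0,1]$. Indeed, $b$ copies of $1-y$ and one copy of $by+(m-1)\delta$ have arithmetic mean $1-\delta$. Their product is therefore at most $(1-\delta)^{b+1}$.
- The intercept of $\tau$ is nonnegative, and its slope is $b\delta(1-\delta)^{m-2}\ge2/(5e)\ge1/7$.

Condition on all draws from $\mu$. By (3) and the first and third properties, the expected value of $\sum_{i\in A}f_i$ is at most
$$m(1+2\beta)^m\sum_{t\in U_b}\psi\Big(\frac{\pi_t^{\nu'}}{1+2\beta}\Big)\le(1+O(K\beta))\,m\sum_{t\in U_b}\tau(\pi_t^\nu).$$
The function $\tau$ is affine, and $\Pr(t\in U_b)=(1-\pi_t)^b$. So (11) and the last two properties give
$$\mathbb E\sum_{t\in U_b}\tau(\pi_t^\nu)\le\sum_t(1-\pi_t)^b\tau(\pi_t)-\frac{\sigma w}{7\cdot7200}\le aL-\frac{\sigma w}{50400}. \tag{13}$$

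By (2), the expected size of $A\cup B\cup C$ is at least $(K+m)(1-2K\beta)$. Combine this with (12), (13) and $m\ge K/2$. The expected excess of the group is at most
$$-\frac{\sigma L}{100800}+O(K\beta L)\le-\frac{\sigma L}{2\cdot10^5},$$
because $K\beta=o(\sigma)$. Some outcome has excess at most this value, and every outcome has at most $2K$ pairs. This proves Lemma 2 and Theorem 1. ∎

### C. Proof of Theorem 2

We use two published facts.

- *Sign patterns* [12], [13]. A list of $r$ real polynomials of degree at most $d$ in $v\le r$ variables takes at most $(8edr/v)^v$ sign patterns in $\{-,0,+\}^r$.
- *Negative association* [14]. Suppose that balls are placed independently into bins, with arbitrary distributions. For nonnegative nondecreasing functions of disjoint sets of the ball-bin indicators, the expected product is at most the product of the expectations.

The interference pattern of a topology is determined by the signs of $N^2$ quadratic polynomials in the $4N$ coordinates of the nodes. For $N\ge11$, there are thus at most $(4eN)^{4N}\le N^{8N}$ patterns.

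Let $\sigma=\sqrt{K\ln N/L}$ and $M=NL/K$. We may assume that $142\sigma<1$, since otherwise there is nothing to prove. Generate the sequences by running the one-shot policy for $L$ slots.

Fix an interference pattern and one topology that realizes it. Let $X=\sum_i|S_i|$, let $Y_t$ be the number of pairs whose transmissions collide in slot $t$, and let $Y=\sum_tY_t$. Then
$$\sum_if_i=X-Y,\qquad\mathbb EX=M,\qquad\mathbb EX-\mathbb EY\ge NaL .$$

Tile the plane with half-open square cells of side $\sqrt2\Delta$. Each cell holds at most $K$ transmitters. Color the cells by their two indices modulo $4$. Distinct cells of the same color are more than $4\Delta$ apart.

Let $Y_{t,G}$ be the contribution to $Y_t$ of the pairs whose transmitters lie in cell $G$. It depends only on transmitters within $2\Delta$ of $G$. For fixed $t$, the contributions of cells of one color are therefore independent.

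Suppose that $G$ holds $xK$ transmitters, where $x\le1$. The number $V$ of them that use slot $t$ is binomial with mean $x$, and $Y_{t,G}\le V$. The binomial generating function gives
$$\mathbb E[V^2e^{V/2}]\le(ex^2+\sqrt e\,x)\,e^{x(\sqrt e-1)}\le9x .$$
For $0\le z\le1/2$, Taylor's formula then gives
$$\ln\mathbb Ee^{zY_{t,G}}\le z\,\mathbb EY_{t,G}+\tfrac92z^2x .$$
Apply Hölder's inequality over the $16$ colors with $z=16\lambda$. For $0\le\lambda\le1/32$, we obtain
$$\ln\mathbb Ee^{\lambda Y_t}\le\lambda\,\mathbb EY_t+72\lambda^2N/K .$$

Regard each pair in each frame as a ball, and regard the slots and silence as bins. Each $Y_t$ is a nondecreasing function of the indicators for slot $t$. Negative association therefore gives
$$\ln\mathbb Ee^{\lambda(Y-\mathbb EY)}\le72\lambda^2M .$$
Take $\lambda=51\sigma/144$ and note that $\sigma^2M=N\ln N$. Then
$$\Pr(Y\ge\mathbb EY+51\sigma M)\le e^{-51^2\sigma^2M/288}\le N^{-9N}.$$

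The variable $X$ does not depend on the topology, and its variance is at most $M$. By Chebyshev's inequality, $\Pr(X<M-\sigma M)\le1/(N\ln N)$.

A union bound now shows that some choice of sequences satisfies, in every topology,
$$\sum_if_i\ge NaL-52\sigma M\ge NaL(1-142\sigma).$$
Here we used $M\le eNaL$. Each pair transmits at most once per frame, so (1) holds with equality. ∎

### D. Proof of Theorem 3

Let $H$ be the subgroup of $k$-th powers in $\mathbb F_q^*$. It has order $D$. Choose one representative $\lambda$ of each coset of $H$. For each such $\lambda$ and each polynomial $G$ of degree less than $k$, form a clique from the $D$ polynomials
$$F_u(x)=\lambda\big(u^{-1}x^k+u\big)+G(x),\qquad u\in H .$$
These cliques partition the polynomials of degree exactly $k$. Indeed, the leading coefficient determines $\lambda$ and $u$, and the other coefficients then determine $G$.

For distinct $u,v\in H$,
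$$F_u(x)-F_v(x)=\lambda(v-u)\Big(\frac{x^k}{uv}-1\Big).$$
If $x\ne0$ and $x^k\ne u^2$, then $v=x^k/u$ belongs to $H\setminus\{u\}$, and $F_u$ collides with $F_v$ in sub-period $x$. So each of these pairs has at most $k+1$ collision-free transmissions per period.

Place the remaining pairs in isolation. They make up a fraction $1/q$ of all pairs, and each has $q$ collision-free transmissions. The average of the $f_i$ is thus at most $k+2$, and (1) gives the first inequality. The second follows from $a\ge1/(eK)$ and $(k+2)(D+1)\le3(kD+1)$. ∎

### E. Proofs of Theorem 4 and Corollary 1

For the upper bound in Theorem 4, apply Theorem 2 with the smallest multiple of $T$ that is at least $142^2K\ln N/\epsilon^2$.

For the lower bound, consider a scheme of period $L$ with $R\ge(1-\epsilon)R^\star$.

*Case I: $\epsilon<10^{-7}$.* Put $L_0=10^{-13}K\ln N/\epsilon^2$. The assumptions on $\epsilon$ give $10K\ln N\le L_0\le K^2/20000$. If $L\le L_0$, then some multiple $L'$ of $L$ lies in $[L_0/2,L_0]$, and the scheme also has period $L'$. By Theorem 1, its relative loss is at least
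$$10^{-6}\sqrt{K\ln N/L_0}=\sqrt{10}\,\epsilon,$$
a contradiction. Hence $L>L_0$.

*Case II: $10^{-7}\le\epsilon\le1/2$.* It suffices to show that $L=\Omega(K\ln N)$. The lower bound for selective families [6] provides an absolute constant $c>0$ with the following property. If $2\le K\le n/64$ and $L<cK\ln(n/K)$, then any $n$ sequences of period $L$ include a nonempty set of at most $K$ sequences such that no slot is used by exactly one of them.

Suppose that $L<cK\ln(N/(4K))$. Remove such sets and place them as cliques until fewer than $N/4$ pairs remain. The removed pairs have no collision-free transmissions. At least $2K$ pairs remain, and we place them by Lemma 1. This gives
$$R\le pT(a/4+2/N)<R^\star/2,$$
a contradiction. Since $N\ge D^2$, we have $\ln(N/(4K))=\Omega(\ln N)$. Theorem 4 follows.

For Corollary 1, write $R^{\mathsf{ALOHA}}=(1-\epsilon)R^\star$. The Bonferroni inequalities and $pTa\le1/2$ give
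$$\tfrac5{12}(T-1)pa\le\epsilon\le\tfrac12(T-1)pa\le\tfrac14 .$$
Thus $\epsilon=\Theta(pT/D)$. The hypothesis on $p(T-1)$ also gives, for large $D$,
$$\epsilon\ge\frac{35}{12e}\sqrt{\ln N/K}\ge\sqrt{\ln N/D}.$$
So Theorem 4 applies, and the smallest period is $\Theta(D\ln N/\epsilon^2)=\Theta(D^3\ln N/(pT)^2)$. ∎
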